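# Exact Secrecy Limits of Encryption Schedules in the Presence of an Eavesdropper with Feedback-Free Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote estimation of an unstable linear Gaussian process over a memoryless packet-dropping link that an eavesdropper overhears. Encrypting a packet lowers the probability that the eavesdropper reads it, but also the probability that the remote estimator receives it. At most a fraction $\alpha$ of the packets may be encrypted, and the remote estimator's mean-square error must stay bounded. We find the best secrecy attainable over all encryption schedules and all causal encoders that send real-valued packets and use neither feedback nor a shared secret. It is determined by a Kullback–Leibler divergence $D(\alpha)$ between reception probabilities. If the process has eigenvalues $\mu_i$, the best almost-sure growth exponents of the eavesdropper's error covariance are $\min\{2\log^+|\mu_i|,D(\alpha)\}$, and the least information leakage rate is $\sum_i(\log|\mu_i|-D(\alpha)/2)^+$. Linear codes of bounded packet dimension approach these limits. Outside one degenerate case, adapting the schedule to the remote estimator's receptions removes the encryption-induced packet loss from $D(\alpha)$. Knowledge of the eavesdropper's receptions does not improve the limits further.

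## I. Introduction

Sensors in cyber-physical systems often report over wireless links that anyone nearby can overhear. Encryption is the usual defence, but it consumes resources, can make packets more fragile, and may be broken. Huang et al. [1] put these three effects into one model of remote state estimation. They studied threshold schedules over a finite horizon, with and without knowledge of the eavesdropper's state, and left the infinite horizon open. A basic question lies behind that work: how much encryption does it take to hide a process, and how much secrecy does a smaller amount buy?

Most scheduling results fix the content of the packets. By withholding packets, Tsiamis et al. [2] and Leong et al. [3] made the eavesdropper's *expected* error unbounded. Encryption schedules under energy constraints are studied in [4], [5]. Hu et al. [6], [7] encrypt selected components with an unbreakable cipher and give conditions under which the eavesdropper's mean-square error diverges. A divergent expectation can come from rare events, however. When the state estimate itself is sent, every interception resets the eavesdropper's error, and in the model of [3] information leaks at a positive rate.

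Coding gives stronger guarantees. The state-secrecy codes of Tsiamis et al. [8] make the eavesdropper's error diverge almost surely, but their encoder relies on acknowledgments. Kennedy et al. [9] avoid acknowledgments by using a pre-shared secret sequence. Wiese et al. [10] treat nonstochastic channels with zero-error codes. To our knowledge, the best achievable secrecy over random packet drops was not known for encoders that have neither acknowledgments nor a shared secret, with or without encryption.

We determine it for the channel model of [1], optimizing jointly over such encoders and over schedules. Packets are real-valued, as in [1]–[3], and the assumptions are given in Section II. The results are as follows.

1. For a finite horizon, an offline schedule and a breakable cipher, we construct a linear code that each receiver sees through noise proportional to a likelihood ratio of its own reception pattern. No code with bounded error at the remote estimator gives the eavesdropper a larger error, up to a random factor whose mean is at most linear in time (Theorem 1).
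2. For an infinite horizon and an unstable process that can be tracked without encryption, we find all optimal error exponents of the eavesdropper and the least leakage rate, for every encryption budget (Theorems 2 and 3). This covers offline schedules and adaptive schedules, with or without knowledge of the eavesdropper's state.
3. We obtain the critical encryption rate, when one exists. Below it, leakage grows at least linearly. Above it, the leakage over all time can be made arbitrarily small with high probability (Corollary 1).

Several ideas are borrowed. The converse uses the change of measure behind Stein's lemma [11]. The codes follow the principles of wiretap coding [12] and secret sharing [13], and rest on a conditioning identity for Gaussian power series that appears in Peres and Virág [14]. The comparison of an error exponent with twice the logarithm of the unstable gain is familiar from Sahai and Mitter [15]. The use of public feedback to gain an advantage over a better receiver goes back to Maurer [16].

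Section II gives the model. Sections III and IV treat the finite and the infinite horizon. Section V evaluates the formulas on an example, and Section VI concludes. The longer proofs are in the Appendix.

*Notation:* $X'$ is the transpose of $X$, and $X\ge Y$ means that $X-Y$ is positive semidefinite. The $i$th largest eigenvalue of a symmetric matrix is $\sigma_i(X)$, and $\|\cdot\|_F$ is the Frobenius norm. Logarithms are natural, $x^+=\max\{x,0\}$ and $\log^+x=(\log x)^+$.

## II. System Model and Problem Formulation

### A. System Model

The process and its measurements are
$$x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,$$
where $x_k\in\mathbb R^n$, and $w_k$, $v_k$ are independent white Gaussian noises with covariances $Q\ge0$, $R>0$. The pair $(A,\sqrt Q)$ is controllable and $(A,C)$ is detectable. Put $h(X)=AXA'+Q$.

The sensor runs a Kalman filter in steady state, with error covariance $P^*>0$ [17]. Thus $x_0\sim\mathcal N(0,P^*)$, and $s_k=\mathbb E[x_k\mid y_1,\dots,y_k]$ satisfies
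$$s_k=As_{k-1}+F\xi_k,\qquad s_0=0,\qquad FF'=h(P^*)-P^*. \tag{1}$$
The normalized innovations $\xi_k$ are i.i.d. standard Gaussian vectors, and $x_k-s_k$ is independent of $\xi_1,\dots,\xi_k$. For a given $k$, we stack these innovations into $\xi$ and write $s_j=H_j\xi$ for $j\le k$.

In slot $k$ the sensor sends a packet $z_k$, in plaintext if $a_k=0$ and encrypted if $a_k=1$. Let $\gamma_k=1$ if the remote estimator (Bob) receives it. Let $\gamma_{e,k}=1$ if the eavesdropper (Eve) obtains it and can read it. Following [1], the probabilities of these events in mode $a$ are $p_a$ and $q_a$, where
$$p_0=\lambda,\quad p_1=\epsilon_1\lambda,\qquad q_0=\lambda_e,\quad q_1=\epsilon_2\lambda_e .$$

**Assumption 1.** We have $\gamma_k=\mathbf 1\{U_k\le p_{a_k}\}$ and $\gamma_{e,k}=\mathbf 1\{U_{e,k}\le q_{a_k}\}$, where all $U_k,U_{e,k}$ are independent uniform variables on $[0,1]$, independent of the process. The parameters satisfy $0<\lambda<1$, $\lambda_e,\epsilon_1,\epsilon_2\in[0,1]$ and $(\epsilon_1,\lambda_e)\ne(0,1)$.

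In the excluded case, Eve reads every packet that Bob receives.

**Assumption 2.** Each packet $z_k$ is a real vector that is a measurable function of $y_1,\dots,y_k$ and of independent randomness private to the sensor.

We call such a sequence of functions a *code*. It is *linear* if the private randomness is Gaussian and the functions are linear. The choice in [1] is $z_k=s_k$.

We distinguish three classes of schedules.

- An *offline* schedule is a deterministic sequence $(a_k)$.
- An *online* schedule chooses $a_k$ from $\gamma_1,\dots,\gamma_{k-1}$ and independent randomness.
- An *informed* schedule may also use $\gamma_{e,1},\dots,\gamma_{e,k-1}$.

The last two are the information patterns of [1]. Eve knows the code, the decisions $a_k$ and Bob's receptions.

**Remark 1.** As in [1], feedback may decide whether a packet is encrypted, but it does not affect what the packet contains. This describes an encryption unit placed after the encoder. The restriction matters: our converse does not apply to encoders that use feedback, such as that of [8].

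For $S\subseteq\{1,\dots,k\}$, let $\Phi_k(S)$ be the covariance of $x_k-\mathbb E[x_k\mid z_j,\,j\in S]$. Let $\mathcal I_k(S)$ be the mutual information between $(x_1,\dots,x_k)$ and $(z_j)_{j\in S}$. The matrix $\Phi_k(S)$ decreases as $S$ grows, and equals $P^*$ plus the corresponding error covariance for $s_k$.

Let $S_k$ and $S_{e,k}$ be the sets of slots up to $k$ in which Bob and Eve succeed. These sets and the schedule are independent of the process and the packets. The two error covariances and the leakage are therefore
$$P_k=\Phi_k(S_k),\qquad P_{e,k}=\Phi_k(S_{e,k}),\qquad \mathcal I_k=\mathcal I_k(S_{e,k}).$$
Let $P_k^0=h^{k-j}(P^*)$, where $j$ is Bob's last reception time, or $0$ if there is none. This is Bob's error when $z_k=s_k$. Every code satisfies $P_k\ge P_k^0$ and $P^*\le P_{e,k}\le h^k(P^*)$.

### B. Problem of Interest

Order the eigenvalues of $A$ so that $\rho=|\mu_1|\ge\dots\ge|\mu_n|$, and put $\ell_i=2\log^+|\mu_i|$.

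**Assumption 3.** The process is unstable and can be tracked without encryption: $\rho>1$ and $\rho^2(1-\lambda)<1$.

For $\alpha\in[0,1]$, a code and a schedule form an *$\alpha$-admissible pair* if
$$\sup_k\mathbb E\operatorname{tr}P_k<\infty\qquad\text{and}\qquad\limsup_{k\to\infty}\frac1k\sum_{j\le k}a_j\le\alpha\quad\text{a.s.}$$
Over these pairs, we maximize the almost-sure growth exponents of $\sigma_i(P_{e,k})$ and minimize the almost-sure growth rate of $\mathcal I_k$.

**Remark 2.** The cost in [1] contains the term $-\mathbb E\operatorname{tr}P_{e,k}$. Over an infinite horizon its average can be $-\infty$ even though $P_{e,k}=P^*$ infinitely often [3]. This is why we measure secrecy along sample paths.

## III. Finite Time Horizon

### A. A Bound for Every Code

For $q\ge0$, $0\le b<1$ and $\gamma\in\{0,1\}$, define
$$r(\gamma;q,b)=\Big(\frac qb\Big)^{\gamma}\Big(\frac{1-q}{1-b}\Big)^{1-\gamma},\qquad d(q,b)=q\log\frac qb+(1-q)\log\frac{1-q}{1-b}$$
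if $q<b$. If $q\ge b$, put $r=1$ and $d=0$. The one-sided divergence $d(q,b)$ is continuous and nonincreasing in $q$.

Define the *reference probabilities*
$$b_a=p_a\ \text{ for offline schedules},\qquad b_a=\lambda\ \text{ for online and informed schedules},$$
and the likelihood ratio
$$\Lambda_k=\prod_{j\le k}r(\gamma_{e,j};q_{a_j},b_{a_j}),$$
which is almost surely positive.

**Lemma 1.** Under Assumption 1, let $\varphi\ge0$ be a function on subsets of $\{1,\dots,k\}$ that is nonincreasing under inclusion. Then
$$\mathbb E[\varphi(S_{e,k})/\Lambda_k]\le\mathbb E\,\varphi(S_k).$$

*Proof.* Let $\tilde{\mathbb P}$ be the law of the system with the same scheduling rule and with $q_a$ replaced by $\max\{q_a,b_a\}$. On histories of decisions and receptions up to time $k$, the law $\mathbb P$ has density $\Lambda_k$ with respect to $\tilde{\mathbb P}$. So the left side is at most $\tilde{\mathbb E}\varphi(S_{e,k})$.

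In every class of schedules the numbers $b_{a_j}$ are deterministic. In the modified system $S_{e,k}\supseteq\{j\le k:U_{e,j}\le b_{a_j}\}$. In the original one $S_k\subseteq\{j\le k:U_j\le b_{a_j}\}$. The two sets on the right have the same law, and monotonicity of $\varphi$ gives the claim. ∎

With $\varphi=\operatorname{tr}\Phi_k$, the lemma says that Eve's error is unlikely to be much larger than $\Lambda_k$ times Bob's mean error.

### B. A Code That Meets the Bound

We need a mask whose residual variance is multiplied by a prescribed factor for each share that is received.

**Lemma 2.** Let $K\ge1$, $\theta\in(0,1)$ and $\theta_1,\dots,\theta_M\in[\theta,1)$. There are zero-mean jointly Gaussian *masks* $m_1,\dots,m_K\in\mathbb R$ and *shares* $Y_1,\dots,Y_M\in\mathbb R^2$ with the following property. For $T\subseteq\{1,\dots,M\}$, let $\Gamma_T$ be the covariance of the masks given $(Y_l)_{l\in T}$, and let $\theta_T=\prod_{l\in T}\theta_l$.

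1. If $K=1$, then $\Gamma_T=\theta_T$.
2. For every $\nu\in(0,\frac12]$,
$$\chi^{-1}\theta_TI\le\Gamma_T\le\chi\,\theta_TI,\qquad\text{where }\chi=(\nu^2\theta)^{-K}e^{6\nu M}.$$

*Proof.* See Appendix A. ∎

**Theorem 1.** Let Assumptions 1 and 2 hold, with $q_1>0$. Fix a horizon $N$, an offline schedule and $c>0$. There is a linear code of packet dimension at most $2nN$ whose error covariances $\bar P_k,\bar P_{e,k}$ satisfy the following for all $k\le N$.

1. $\mathbb E\bar P_k\le(1+c)\,\mathbb EP_k^0$.
2. $\bar P_{e,k}-P^*$ is the error covariance of the Kalman filter for (1) that observes each $s_j$, $j\in S_{e,k}$, in independent Gaussian noise of covariance $c\Lambda_jP^*$.
3. For any other code, on the same channel realization,
$$P_{e,k}\le(1+Z_k)\bar P_{e,k},$$
where $Z_k\ge0$ and $\mathbb EZ_k\le c^{-1}\sum_{j\le k}\mathbb E\operatorname{tr}\big((P^*)^{-1}P_j\big)$.

*Proof.* See Appendix B. ∎

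**Remark 3.** The encoder does not know who received what. The code nevertheless makes each receiver's noise proportional to the evidence, in its own reception pattern, that it is Eve rather than Bob. This likelihood ratio has mean one for Bob. For Eve it grows exponentially if her channel is worse in a positive fraction of the slots.

## IV. Infinite Time Horizon

Define
$$D_{\rm off}(\alpha)=\max_{u\in\mathcal U(\alpha)}\big[(1-u)\,d(\lambda_e,\lambda)+u\,d(\epsilon_2\lambda_e,\epsilon_1\lambda)\big],$$
$$D_{\rm on}(\alpha)=(1-\alpha)\,d(\lambda_e,\lambda)+\alpha\,d(\epsilon_2\lambda_e,\lambda),$$
where
$$\mathcal U(\alpha)=\{u\in[0,\alpha]:\ \rho^2(1-\lambda)^{1-u}(1-\epsilon_1\lambda)^u\le1\}.$$
We write $D=D_{\rm off}(\alpha)$ for offline schedules, and $D=D_{\rm on}(\alpha)$ for online and informed schedules.

### A. Limits That Hold Even When the Eavesdropper State Is Known

**Theorem 2.** Under Assumptions 1–3, every $\alpha$-admissible pair satisfies, almost surely,
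$$\limsup_{k\to\infty}\frac1k\log\sigma_i(P_{e,k})\le\min\{\ell_i,D\}\quad(1\le i\le n),$$
$$\liminf_{k\to\infty}\frac{\mathcal I_k}k\ge\frac12\sum_{i=1}^n(\ell_i-D)^+ .$$

*Proof.* See Appendix C. ∎

### B. Approaching the Limits When the Eavesdropper State Is Unknown

**Theorem 3.** Let Assumptions 1–3 hold, and consider either offline or online schedules. In each case below there is an $\alpha$-admissible pair with the stated properties, whose code is linear with packet dimension bounded in $k$.

1. If $0<g<D$, then $\mathbb E\operatorname{tr}(P_k-P_k^0)\to0$ and, almost surely,
$$\liminf_{k\to\infty}\frac1k\log\sigma_i(P_{e,k})\ge\min\{\ell_i,g\}\quad(1\le i\le n),$$
$$\limsup_{k\to\infty}\frac{\mathcal I_k}k\le\frac12\sum_{i=1}^n(\ell_i-g)^+ .$$
2. If $D>\ell_1$ and $\delta>0$, then $\mathbb E\operatorname{tr}(P_k-P_k^0)\to0$ and, with probability at least $1-\delta$,
$$\mathcal I_k\le\delta\quad\text{and}\quad P_{e,k}\ge(1-\delta)h^k(P^*)\qquad\text{for all }k.$$
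3. If $D=0$ and $\delta>0$, then $\limsup_k\mathcal I_k/k\le\frac12\sum_i\ell_i+\delta$.

*Proof.* See Appendix D. ∎

Thus all the bounds of Theorem 2 can be approached simultaneously. At $D=0$ the leakage rate is $\sum_i\log^+|\mu_i|$, the quantity in the data-rate theorem [18]. A positive $D$ hides up to $D/2$ nats per step of each unstable mode.

**Remark 4.** Informed schedules have the same limits as online schedules. Moreover, $D_{\rm on}$ does not depend on $\epsilon_1$. Secrecy is limited by the rare event that Bob's receptions look like Eve's. An online schedule can stop encrypting when Bob is at risk, so this event is measured against $\lambda$ instead of $\epsilon_1\lambda$. In particular, if $\alpha>0$ and $\epsilon_1\lambda\le\epsilon_2\lambda_e<\lambda\le\lambda_e$, then $D_{\rm off}=0<D_{\rm on}$, although Eve's channel is at least as good as Bob's in both modes.

**Corollary 1.** Under Assumptions 1–3, put $d_a=d(q_a,b_a)$ and suppose $d_0<2\log\rho<d_1$. Let
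$$\alpha^*=\frac{2\log\rho-d_0}{d_1-d_0}.$$
If $\alpha<\alpha^*$, every $\alpha$-admissible pair leaks information at a positive rate almost surely. If $\alpha>\alpha^*$, the conclusion of Theorem 3(2) holds.

*Proof.* For $\alpha<\alpha^*$ we have $D<\ell_1$, and Theorem 2 applies. For $\alpha>\alpha^*$ we have $(1-\alpha)d_0+\alpha d_1>\ell_1$. In the offline case this implies $\alpha\in\mathcal U(\alpha)$, because $d(q,b)\le-\log(1-b)$. Hence $D>\ell_1$. ∎

If instead $d_0>2\log\rho$, no encryption is needed. If $\max\{d_0,d_1\}<2\log\rho$, no amount of encryption suffices.

**Remark 5.** The results also cover a link with no cipher and no feedback ($a_k\equiv0$). If $\lambda>\lambda_e$, Eve's error can be made to diverge almost surely while Bob's stays bounded in mean, and the best exponent is $\min\{2\log\rho,d(\lambda_e,\lambda)\}$. If $\lambda\le\lambda_e$, Lemma 1 bounds her mean error by Bob's.

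## V. Numerical Example

We evaluate the formulas on the example of [1], where $A=\operatorname{diag}(1.5,0.9)$, $\lambda=\lambda_e=0.7$ and $\epsilon_1=0.9$. Here $\ell_1=0.811$, $\ell_2=0$ and $\mathcal U(\alpha)=[0,\alpha]$, so $D$ is proportional to $\alpha$. Without encryption the least leakage rate is $0.405$ nats per step.

**Table I.** Limits for three cipher strengths.

| $\epsilon_2$ | Schedule | $D$ at $\alpha=1$ | Least leakage rate at $\alpha=1$ | $\alpha^*$ |
|---|---|---|---|---|
| 0.18 | offline | 0.548 | 0.131 | none |
| 0.18 | online | 0.719 | 0.046 | none |
| 0.10 | offline | 0.703 | 0.054 | none |
| 0.10 | online | 0.891 | 0 | 0.910 |
| 0 | offline | 0.994 | 0 | 0.816 |
| 0 | online | 1.204 | 0 | 0.674 |

The value used in [1] is $\epsilon_2=0.18$. With $z_k=s_k$, Eve's error then returns to $P^*$ infinitely often under every schedule. With coding and an online schedule, it can grow almost surely with any exponent below $0.719\alpha$, but linear leakage cannot be avoided. For $\epsilon_2=0.10$, an online schedule can stop linear leakage, whereas encrypting every packet cannot.

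## VI. Conclusion

For encoders that use neither feedback nor a shared secret, we determined how much secrecy an encryption budget buys in the model of [1]. One divergence fixes all of Eve's error exponents, the leakage rate and the critical encryption rate. Adapting the schedule to Bob's receptions can improve these limits, and observing Eve's receptions cannot improve them further.

The codes establish limits and are not yet practical. They need exact real arithmetic and growing memory, and our bound on their packet dimension increases as $g$ approaches $D$. Packets with finitely many bits, and the behaviour exactly at $\alpha=\alpha^*$, remain open.

## Appendix

### A. Proof of Lemma 2

Let $f(\zeta)=\sum_{j\ge0}f_j\zeta^j$ on the unit disc, with i.i.d. standard circular complex Gaussian coefficients. Choose distinct points $\zeta_l$ with $|\zeta_l|^2=\theta_l$. Let $Y_l$ consist of the real and imaginary parts of $f(\zeta_l)$, and let $m_j=\sqrt2\operatorname{Re}f_{j-1}$.

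The covariance kernel of $f$ is $\mathcal K(\zeta,\omega)=1/(1-\zeta\bar\omega)$. With $B_l(\zeta)=(\zeta_l-\zeta)/(1-\bar\zeta_l\zeta)$, a direct calculation gives
$$\mathcal K(\zeta,\omega)-\frac{\mathcal K(\zeta,\zeta_l)\mathcal K(\zeta_l,\omega)}{\mathcal K(\zeta_l,\zeta_l)}=B_l(\zeta)\overline{B_l(\omega)}\,\mathcal K(\zeta,\omega).$$
The points are distinct, so this identity can be iterated. Given the shares in $T$, the residual of $f$ therefore has the law of $Bf$, where $B=\prod_{l\in T}B_l$ (cf. [14]).

For an analytic function $\psi$, let $\mathcal T(\psi)$ be the matrix of multiplication by $\psi$ on power series modulo $\zeta^K$. Then $\Gamma_T=\operatorname{Re}\big(\mathcal T(B)\mathcal T(B)^*\big)$. For $K=1$ this is $|B(0)|^2=\theta_T$.

Now put $r_0=\nu\sqrt\theta$. On $|\zeta|\le r_0$,
$$e^{-3\nu}\le\frac{1-\nu}{1+\nu}\le\frac{|B_l(\zeta)|}{|\zeta_l|}\le\frac{1+\nu}{1-\nu}\le e^{3\nu}.$$
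Parseval's identity on the circle $|\zeta|=r_0$ gives $\|\mathcal T(\psi)\|\le r_0^{-K}\max_{|\zeta|=r_0}|\psi|$ for $\psi$ analytic on that closed disc. Apply this to $B$ and $1/B$, noting that $\mathcal T(1/B)=\mathcal T(B)^{-1}$. We obtain $\|\mathcal T(B)\|^2\le\chi\theta_T$ and $\|\mathcal T(B)^{-1}\|^2\le\chi/\theta_T$, which proves part 2. ∎

### B. Proof of Theorem 1

Write $r_j(\gamma)=r(\gamma;q_{a_j},p_{a_j})$ and $\Lambda_k(S)=\prod_{j\le k}r_j(\mathbf 1\{j\in S\})$.

*The code.* Independently for each $k\le N$, take $n$ independent copies of Lemma 2 with $K=1$, giving a mask $m^{(k)}\in\mathbb R^n$. Use one share for each slot $j<k$ with $q_{a_j}<p_{a_j}$, with $\theta_j=r_j(1)/r_j(0)$, and put it in packet $j$. Packet $k$ also carries
$$s_k+\Big(c\,r_k(1)\prod_{j<k}r_j(0)\Big)^{1/2}(P^*)^{1/2}m^{(k)}.$$
The shares are independent of the process. A receiver with pattern $S$ subtracts the conditional means of the masks. For each $k\in S$ it is left with $s_k$ in independent noise of covariance $c\Lambda_k(S)P^*$. This proves part 2.

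*Bob's error.* If his last reception is at $j\ge1$, prediction from that observation gives
$$\bar P_k\le h^{k-j}\big(P^*+c\Lambda_j(S_k)P^*\big)\le\big(1+c\Lambda_j(S_k)\big)P_k^0 .$$
Since $\mathbb E\,r_t(\gamma_t)=1$ for each $t$, the mean of $\Lambda_j(S_k)$ given that the last reception is at $j$ equals $r_j(1)\le1$. If there is no reception, $\bar P_k=P_k^0$. This proves part 1.

*Comparison.* By part 2, $\bar P_{e,k}=P^*+H_k(I+J)^{-1}H_k'$, where
$$J=\sum_{j\in S_{e,k}}(c\Lambda_j)^{-1}H_j'(P^*)^{-1}H_j .$$
For another code, let $\Sigma$ be the error covariance of the conditional mean of $\xi$ given the packets in $S_{e,k}$. Then
$$\Sigma\le I,\qquad P_{e,k}=P^*+H_k\Sigma H_k',\qquad H_j\Sigma H_j'\le P_{e,j}\quad(j\le k).$$
Put $Z_k=\operatorname{tr}(\Sigma J)$. We have $\Sigma^{1/2}(I+J)\Sigma^{1/2}\le(1+Z_k)I$, or equivalently $\Sigma\le(1+Z_k)(I+J)^{-1}$. Hence $P_{e,k}\le(1+Z_k)\bar P_{e,k}$. Finally,
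$$Z_k\le\sum_{j\le k}\frac{\operatorname{tr}((P^*)^{-1}P_{e,j})}{c\Lambda_j},$$
and Lemma 1 bounds the mean of each term. ∎

### C. Proof of Theorem 2

By Lemma 1, $\mathbb E[\operatorname{tr}P_{e,k}/\Lambda_k]$ is bounded in $k$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $\operatorname{tr}P_{e,k}\le k^2\Lambda_k$ for all large $k$.

The sequence $\log\Lambda_k-\sum_{j\le k}d(q_{a_j},b_{a_j})$ is a martingale with bounded increments. With $\alpha_k=k^{-1}\sum_{j\le k}a_j$, it follows that
$$k^{-1}\log\Lambda_k=(1-\alpha_k)\,d(q_0,b_0)+\alpha_k\,d(q_1,b_1)+o(1)\quad\text{a.s.}$$
For online and informed schedules, $d(q_1,\lambda)\ge d(q_0,\lambda)$, so the upper limit is at most $D_{\rm on}(\alpha)$. For offline schedules, the event $S_k=\emptyset$ gives
$$\mathbb E\operatorname{tr}P_k\ge\sigma_n(P^*)\big[\rho^2(1-p_0)^{1-\alpha_k}(1-p_1)^{\alpha_k}\big]^k .$$
So every limit point of $\alpha_k$ lies in $\mathcal U(\alpha)$, and the upper limit is at most $D_{\rm off}(\alpha)$. In all cases,
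$$\operatorname{tr}P_{e,k}\le e^{kD+o(k)}\quad\text{a.s.} \tag{2}$$

The matrix $A'$ has a complex invariant subspace of dimension $n-i+1$ on which its spectral radius is $|\mu_i|$. On unit vectors of this subspace, the quadratic form of $h^k(P^*)$ is at most $e^{k\ell_i+o(k)}$. The Courant–Fischer theorem gives
$$\sigma_i(P_{e,k})\le\sigma_i(h^k(P^*))\le e^{k\ell_i+o(k)}. \tag{3}$$
Together, (2) and (3) prove the first claim.

Let the orthonormal columns of $V$ span the real invariant subspace of $A'$ for the eigenvalues with $\ell_i>D$. Then $V'A=A_uV'$, where $A_u$ has exactly these eigenvalues. Since the Gaussian law maximizes entropy for a given covariance,
$$\mathcal I_k\ge\tfrac12\log\det\big(V'h^k(P^*)V\big)-\tfrac12\log\det\big(V'P_{e,k}V\big).$$
Now $V'h^k(P^*)V\ge A_u^kV'P^*V(A_u')^k$. Combining this with (2) gives $\mathcal I_k\ge\frac k2\sum_i(\ell_i-D)^+-o(k)$. ∎

### D. Proof of Theorem 3

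For a linear code and a fixed pattern of Eve, write the conditional covariance of $\xi$ at time $k$ as $(I+J_k)^{-1}$. Then
$$P_{e,k}=P^*+H_k(I+J_k)^{-1}H_k',\qquad\mathcal I_k\le\tfrac12\log\det(I+J_k),$$
where the inequality is data processing. We first show that exponentially growing noise at Eve is enough.

**Lemma 3.** Let $g>0$ differ from every $\ell_i$, and put $G_k=\sum_{j\le k}e^{-gj}H_j'H_j$. Suppose that $J_k\le c\,G_k$ for all $k$, with $c<\infty$.

1. $\sigma_i(P_{e,k})\ge e^{k\min\{\ell_i,g\}-o(k)}$ for every $i$.
2. $\mathcal I_k\le\frac k2\sum_i(\ell_i-g)^++O(1)$.
3. If $g>\ell_1$, then $c_0=\sup_k\operatorname{tr}G_k$ is finite, $\mathcal I_k\le cc_0/2$, and $P_{e,k}\ge h^k(P^*)/(1+cc_0)$.

*Proof.* The pair $(A,F)$ is stabilizable. Indeed, suppose $v^*A=\mu v^*$ and $v^*F=0$, with $v\neq0$ and $|\mu|\ge1$. Then (1) gives $v^*P^*v=|\mu|^2v^*P^*v+v^*Qv$. So $v^*Q=0$, contradicting controllability.

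*Part 1.* If $\ell_i=0$, use $P_{e,k}\ge P^*$. Otherwise let $\mathcal V$ be the real invariant subspace of $A$ for the eigenvalues of modulus at least $|\mu_i|$. It has dimension at least $i$, it is reachable by stabilizability, and $A$ is invertible on it.

For a unit vector $v\in\mathcal V$, choose a deterministic input $\xi$ that steers (1) to $s_n=A^{-(k-n)}v$, has norm $O(\|s_n\|)$, and vanishes after time $n$. Then $H_k\xi=v$. Uniformly in $v$ and $j$,
$$\|\xi\|^2\le e^{-k\ell_i+o(k)},\qquad\|H_j\xi\|^2\le e^{-(k-j)\ell_i+o(k)}.$$
Hence $\xi'(I+J_k)\xi\le e^{-k\min\{\ell_i,g\}+o(k)}$. By the Cauchy–Schwarz inequality,
$$1=(v'H_k\xi)^2\le(v'P_{e,k}v)\,\xi'(I+J_k)\xi .$$
The Courant–Fischer theorem gives part 1.

*Part 2.* Let $\Pi$ be the spectral projection of $A$ for the eigenvalues with $\ell_i>g$. Define $\Theta\xi=\sum_{t\le k}A^{-t}\Pi F\xi_t$, with inverses taken on the range of $\Pi$. The norm of $\Theta$ is bounded in $k$. We have $H_j=A^j\Theta+E_j$, where
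$$E_j\xi=\sum_{t\le j}A^{j-t}(I-\Pi)F\xi_t-\sum_{j<t\le k}A^{j-t}\Pi F\xi_t .$$
The remaining eigenvalues have $\ell_i<g$, so $\sum_je^{-gj}\|E_j\|_F^2=O(1)$.

Let $\tilde A$ be the restriction of $e^{-g/2}A$ to the range of $\Pi$, and put $\Omega_k=(\tilde A^k)'\tilde A^k$. Since $\tilde A^{-1}$ is stable, $\sum_{j=0}^k\Omega_j\le O(1)\,\Omega_k$. In particular $I\le O(1)\,\Omega_k$. Also,
$$G_k\le O(1)\,\Theta'\Omega_k\Theta+2\sum_je^{-gj}E_j'E_j .$$
For $X,Y\ge0$ we have $\log\det(I+X+Y)\le\log\det(I+X)+\operatorname{tr}Y$. Therefore
$$\log\det(I+J_k)\le\log\det\Omega_k+O(1)=k\sum_i(\ell_i-g)^++O(1).$$

*Part 3.* The constant $c_0$ is finite by (3), and $\operatorname{tr}J_k\le cc_0$. Both bounds follow, since $h^k(P^*)=P^*+H_kH_k'$. ∎

We now prove parts 1 and 2 of the theorem. Increasing $g$ slightly if necessary, we may assume that it differs from every $\ell_i$. For part 2 take $g\in(\ell_1,D)$.

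**Step 1: Windows.** In the offline case, choose $u\in\mathcal U(\alpha)$ such that the inequality defining $\mathcal U(\alpha)$ is strict and $(1-u)d(q_0,b_0)+u\,d(q_1,b_1)>g$. This is possible by Assumption 3 and continuity. In the online case put $u=\alpha$. There we may assume $\alpha>0$, since $D_{\rm on}(0)=D_{\rm off}(0)$.

Choose $\eta\in(0,1)$ so small that
$$D_\eta:=(1-\eta)\big[(1-u)\,d(q_0+\eta,b_0)+u\,d(q_1+\eta,b_1)\big]>g .$$
Divide time into windows of $L$ slots. Call window $w$ *marked* if $\lfloor uw\rfloor>\lfloor u(w-1)\rfloor$. Put $\bar a_j=1$ if slot $j$ is in a marked window, and $\bar a_j=0$ otherwise.

In the offline case take $L=1$. In the online case $D>0$ forces $q_1<\lambda$. By Assumption 1 there is then a mode $a^\circ$ with $p_{a^\circ}(1-q_{a^\circ})>0$. Choose $L$ so large that
$$1+\frac1\lambda\le\eta L,\qquad\rho^2\pi_B^{1/L}<1,\qquad\pi_B<\pi_E, \tag{4}$$
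where
$$\pi_B=(1-\lambda)^{L-1},\qquad\pi_E=p_{a^\circ}(1-q_{a^\circ})(1-q_1)^{L-1}.$$

**Step 2: The code.** Let $t_0=0$ and $t_{i+1}=t_i+1+\lfloor\beta t_i\rfloor$, where $\beta>0$ is fixed below. *Block* $i$ consists of the slots in $(t_i,t_{i+1}]$. For a reception pattern $S$, define
$$V_i(S)=\prod_{\eta t_i<j\le t_i}r\big(\mathbf 1\{j\in S\};\,q_{\bar a_j}+\eta,\,b_{\bar a_j}\big).$$

In the online case we use a second function. Let $M_i$ be the number of marked windows contained in $(\eta t_i/2,\eta t_i]$, so that $M_i\sim\alpha\eta t_i/(2L)$. Let $N_i(S)$ be the number of these windows that are disjoint from $S$. Define
$$W_i(S)=\exp\Big(\vartheta\Big[N_i(S)-\frac{\pi_B+\pi_E}2M_i\Big]\Big),\qquad\vartheta=\frac{4LD}{\alpha\eta(\pi_E-\pi_B)}.$$

Each of these functions has the form
$$\Psi(S)=\Psi(\emptyset)\prod_{l:\,S\cap\mathcal G_l\ne\emptyset}\theta_l .$$
Here the $\mathcal G_l$ are at most $t_i$ disjoint sets of slots in $(\eta t_i/2,t_i]$. They are single slots for $V_i$, omitting slots with $r\equiv1$, and windows for $W_i$. All $\theta_l$ lie in $[\theta,1)$ for some $\theta>0$ that does not depend on $i$ or $\beta$.

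Choose $\tau>0$ with $D_\eta-3\tau>g$, and put $\nu=\min\{\frac12,\frac\tau{12}\}$. Then choose $\beta$ with
$$\beta\log\frac1{\nu^2\theta}\le\frac\tau2,\qquad(1+\beta)g<D_\eta-3\tau. \tag{5}$$
With $K=t_{i+1}-t_i$, the constant in Lemma 2 then satisfies $\chi\le c_1e^{\tau t_i}$, where $c_1=1/(\nu^2\theta)$.

Fix $\kappa>0$. For each block $i$ and each of its one or two functions $\Psi$, take $n$ fresh independent copies of Lemma 2. Put the shares with index $l$ in every packet of $\mathcal G_l$. In each packet $k$ of the block put
$$s_k+\big(\kappa\Psi(\emptyset)\big)^{1/2}e^{-\tau t_i}\,m_{k-t_i}.$$
This code is linear and satisfies Assumption 2. Packet $j$ carries shares only for blocks with $j\le t_i<2j/\eta$. There are at most $1+\log(2/\eta)/\log(1+\beta)$ such blocks, so the packet dimension is bounded.

All shares of a block are sent before the block begins. After subtracting conditional means, a receiver with pattern $S$ sees the values $s_k$ that it receives in block $i$ through Gaussian noise. For each $\Psi$, the covariance $\Gamma$ of this noise satisfies
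$$c_1^{-1}\kappa e^{-3\tau t_i}\Psi(S)\,I\le\Gamma\le c_1\kappa e^{-\tau t_i}\Psi(S)\,I. \tag{6}$$
These noises are independent across blocks and across the two functions.

**Step 3: The schedule.** In the offline case take $a_j=\bar a_j$.

In the online case, unmarked windows are sent in plaintext. A marked window uses mode $a^\circ$ in its first slot. Each later slot is encrypted if and only if Bob has already received a packet in that window.

There is one exception. If $W_i>1$ on Bob's pattern, we say that *alarm* $i$ occurs, and all slots in $(\eta t_i,t_i]$ are then sent in plaintext. This rule is causal, because $W_i$ depends only on slots up to $\eta t_i$.

In both cases only marked windows contain encrypted slots, so the budget $\alpha$ is met.

**Step 4: Bob's error.** Let $\bar V_i$ be the value on Bob's pattern of $V_i$ in the offline case, and of $\min\{V_i,W_i\}$ in the online case. We claim that, for some $c_2<\infty$ and $\varrho<\rho^{-2}$,
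$$\mathbb E\bar V_i\le2,\qquad\mathbb P\big(\text{no reception in }(j,k]\mid\text{history up to }j\big)\le c_2\varrho^{k-j}. \tag{7}$$

In the offline case each factor of $V_i$ has mean one, and the factors are independent. Any $t$ consecutive slots contain at most $ut+1$ encrypted ones. So (7) holds with $\varrho=(1-p_0)^{1-u}(1-p_1)^u$.

In the online case, $\bar V_i\le1$ unless alarm $i$ occurs. Given the alarm, Bob's receptions in $(\eta t_i,t_i]$ are i.i.d. with probability $\lambda=b_0=b_1$, so $V_i$ has conditional mean one. Hence $\mathbb E\bar V_i\le2$. Next, if Bob misses a whole window, all its slots after the first are in plaintext. Thus
$$\text{Bob misses a window only if }U_j>\lambda\text{ in its last }L-1\text{ slots.} \tag{8}$$
The latter events are independent, each with probability $\pi_B$. By (4), this gives (7) with $\varrho=\pi_B^{1/L}$.

The second bound in (7) shows that $\mathbb E\operatorname{tr}P_k^0$ is bounded. Let $i(j)$ be the block containing slot $j$, and note that $\bar V_{i(j)}$ is determined before time $j$. Predicting from Bob's last received packet and using (6) and (7), we obtain
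$$\mathbb E\operatorname{tr}(P_k-P_k^0)\le2c_1c_2\kappa\sum_{j=1}^k\|A^{k-j}\|_F^2\,\varrho^{k-j}e^{-\tau t_{i(j)}}\longrightarrow0 .$$
So the pair is $\alpha$-admissible, and Bob's coding loss vanishes.

**Step 5: Eve's error.** Consider first the online case. By (8) and Hoeffding's inequality, alarm $i$ has probability at most $\exp(-M_i(\pi_E-\pi_B)^2/2)$. These probabilities are summable, so almost surely there are finitely many alarms. From some window on, the receptions therefore agree with those of the system without alarms driven by the same uniform variables. In that system the windows are independent, and a marked window has two properties.

- It contains at most $1+1/\lambda$ plaintext slots on average. By (4), Eve receives at most $L(q_1+\eta)$ of its packets on average.
- Eve misses it entirely with probability at least $\pi_E$. Indeed, this happens if Bob alone receives the first packet and Eve then misses the $L-1$ encrypted packets that follow.

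Let $S_e$ be Eve's full pattern. The second property and the strong law of large numbers give
$$\liminf_i t_i^{-1}\log W_i(S_e)\ge\vartheta\,\frac{\pi_E-\pi_B}2\,\frac{\alpha\eta}{2L}=D\ge D_\eta\quad\text{a.s.}$$

In both the online and the offline case, Eve's reception frequency on the slots with $\bar a_j=a$ converges to a limit at most $q_a+\eta$, whenever there are such slots. The function $\log r(\gamma;q_a+\eta,b_a)$ is affine and nonincreasing in $\gamma$, and its affine extension equals $d(q_a+\eta,b_a)$ at $\gamma=q_a+\eta$. Hence
$$\liminf_i t_i^{-1}\log V_i(S_e)\ge D_\eta\quad\text{a.s.}$$

By (5) and (6), there is almost surely a number $\kappa_e>0$ such that each of Eve's noise covariances in each block $i$ is at least $\kappa\kappa_ee^{gt_{i+1}}I$. The random variable $\kappa_e$ does not depend on $\kappa$. Each packet contains at most two masked copies of $s_k$, so
$$J_k\le\frac2{\kappa\kappa_e}\,G_k\qquad\text{for all }k.$$
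Parts 1 and 2 of Lemma 3 now give part 1 of the theorem. For part 2 of the theorem, choose $\kappa$ so large that $2c_0/(\kappa\kappa_e)\le\delta$ with probability at least $1-\delta$, and apply Lemma 3(3).

**Step 6: The case $D=0$.** Fix a large $L$ and never encrypt. For $j\ge1$, form $s_{jL}$ plus independent $\mathcal N(0,I)$ noise, and repeat this sample in slots $jL,\dots,jL+L-1$. Bob's information is at most $L$ slots older than his last reception, so his mean error is bounded by Assumption 3.

Give Eve all the samples. Her error covariance for $s_{jL}$ after sample $j$ is at most $I$. By (3), each new sample therefore reveals at most
$$\tfrac12\log\det\big(I+A^L(A')^L+\operatorname{Cov}(s_L)\big)\le\tfrac12\log\det h^L(P^*)+O(1)\le\frac L2\sum_i\ell_i+o(L)$$
nats. Taking $L$ large proves part 3. ∎

## References

[1] L. Huang, A. S. Leong, D. E. Quevedo, and L. Shi, "Finite time encryption schedule in the presence of an eavesdropper with operation cost," arXiv:1903.11763, 2019.

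[2] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State estimation with secrecy against eavesdroppers," arXiv:1612.04942, 2016.

[3] A. S. Leong, D. E. Quevedo, D. Dolz, and S. Dey, "Transmission scheduling for remote state estimation over packet dropping links in the presence of an eavesdropper," *IEEE Trans. Autom. Control*, vol. 64, no. 9, 2019. Extended version: arXiv:1702.02785.

[4] L. Huang, K. Ding, A. S. Leong, D. E. Quevedo, and L. Shi, "Encryption scheduling for remote state estimation under an operation constraint," *Automatica*, vol. 127, 2021.

[5] L. Wang, X. Cao, H. Zhang, C. Sun, and W. X. Zheng, "Transmission scheduling for privacy-optimal encryption against eavesdropping attacks on remote state estimation," *Automatica*, vol. 137, 2022.

[6] Z. Hu, B. Chen, P. Weng, J. Wang, and L. Yu, "Intermittent encryption strategies for anti-eavesdropping estimation," arXiv:2406.10677, 2024.

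[7] Z. Hu, J. J. R. Liu, J. Shang, and Z. Shu, "Privacy-aware state estimation: From coarse to precise privacy protection," arXiv:2606.29412, 2026.

[8] A. Tsiamis, K. Gatsis, and G. J. Pappas, "State-secrecy codes for networked linear systems," arXiv:1709.04530, 2017.

[9] J. M. Kennedy, J. J. Ford, D. E. Quevedo, and F. Dressler, "Innovation-based remote state estimation secrecy with no acknowledgments," arXiv:2212.08234, 2022.

[10] M. Wiese, T. J. Oechtering, K. H. Johansson, P. Papadimitratos, H. Sandberg, and M. Skoglund, "Secure estimation and zero-error secrecy capacity," arXiv:1612.05552, 2016.

[11] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[12] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[13] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[14] Y. Peres and B. Virág, "Zeros of the i.i.d. Gaussian power series: A conformally invariant determinantal process," *Acta Math.*, vol. 194, 2005.

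[15] A. Sahai and S. Mitter, "The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[16] U. M. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[17] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[18] G. N. Nair and R. J. Evans, "Stabilizability of stochastic linear systems with finite feedback data rates," *SIAM J. Control Optim.*, vol. 43, 2004.
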